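\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,dsfont}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\X{\mathds{X}}
\newcommand\U{\mathds{U}}
\newcommand\PR{\mathds{P}}
\newcommand\EXP{\mathds{E}}
\newcommand\reals{\mathds{R}}
\newcommand\IND{\mathds{1}}
\newcommand\I{\mathcal{I}}

\begin{document}

\title{Sufficient conditions for locally optimal monotone strategies to be
optimal and for restless bandits to be indexable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discounted Markov decision process (MDP) has a monotone optimal strategy
when its costs and transitions are monotone and submodular. Two further
consequences of these classical conditions are established, on any ordered
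state space in which every two states have a common upper and a common lower
bound. First, a monotone strategy that cannot be improved next to its
switching surfaces is globally optimal, and a sharp error bound holds that
does not depend on the size or dimension of the state space. This is shown
for finite action sets and bounded costs, and under regularity assumptions
for compact real action sets and unbounded costs. Second, if there are two
actions, the MDP is indexable in the sense of Whittle. Both proofs rest on
the construction of a monotone submodular cost for which a prescribed
monotone strategy is strictly optimal. It is also shown that, when the states
are totally ordered, indexability follows from the sole fact that the passive
set is of threshold type at every price. The results are applied to power
allocation in remote estimation of a vector source with decoupled dynamics.
\end{abstract}

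\section{Introduction}

\subsection{Motivation}

A standard way to simplify a Markov decision process (MDP) is to show that
some optimal strategy is monotone in the state. The usual sufficient
conditions ask that the costs and the transition probabilities be monotone in
the state and submodular in the state and the
action~\cite{Serfozo,Puterman,Topkis}. Chakravorty and Mahajan~\cite{CM}
carried these conditions over to symmetric models on the real line, where
they give strategies that are even and quasi-convex. They point out that the
search for an optimal strategy can then be confined to the structured class,
for instance by tuning thresholds through simulation~\cite{CSM}, and they ask
for results in higher dimensions.

A structural result of this kind leaves two questions open. The first is
whether a local search inside the structured class finds the optimum.
Performance need not be convex in the thresholds. The monotonicity argument
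does not apply directly either, because it concerns only the \emph{optimal}
value function: the value function of a suboptimal monotone strategy may even
be decreasing. Global guarantees are known for particular models, such as
inventory control~\cite{KT} and a class of single-threshold
problems~\cite{Roy}. For stationary strategies, the general theory of
Bhandari and Russo~\cite{BR} gives exact optimality when the class of
strategies is closed under policy improvement. The class of monotone
strategies does not have this property (see Sec.~\ref{sec:comments}).

The second question arises when several two-action MDPs share a resource, as
when many sensors share a channel. Whittle's index policy~\cite{Whittle} is
defined only if each MDP is \emph{indexable}, and Whittle asked for simple
sufficient conditions for this property. As described in the
survey~\cite{NMreview}, the prevailing method is to prove that threshold
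strategies are optimal, and then to prove, model by model, that the optimal
threshold is monotone in the price of activation. For finite totally ordered
state spaces, Akbarzadeh and Mahajan~\cite[Sec.~5.2]{AM} obtain indexability
from the classical conditions together with monotonicity of the expected
number of activations in the threshold. The verification theorems of
Ni\~no-Mora~\cite{NM01,NM20,NM26} require inequalities on the performance of
a whole family of strategies. For collapsing bandits, Mate et
al.~\cite{Mate} derive indexability from threshold optimality.

In this paper, we show that the classical conditions answer both questions
by themselves. The states may be scalars or vectors. The only requirement on
their order is that any two states have a common upper bound and a common
lower bound. For totally ordered states, we also show that the second step of
the prevailing method can be dropped once the first has been carried out for
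all real prices.

\subsection{Model and problem formulation}

Consider an MDP whose state space $\X$ is a measurable space with a preorder
$\preceq$ (a reflexive and transitive relation). The action space $\U$ is a
compact subset of $\reals$ with diameter $D>0$. The transition kernel is
$P(\cdot|x,u)$, the per-step cost $c(x,u)$ is measurable, and the discount
factor is $\beta\in(0,1)$. We write
\[
  P_uh(x)=\int h(y)P(dy|x,u),\qquad \|h\|=\sup_x|h(x)|.
\]

The following regularity assumptions are in force throughout. They hold with
$\omega\equiv1$ whenever $\U$ is finite and $c$ is bounded.
\begin{enumerate}
\item[(R1)] There are a measurable $\omega\ge1$ and constants $K$ and
  $\gamma<1/\beta$ such that $|c(\cdot,u)|\le K\omega$ and
  $P_u\omega\le\gamma\omega$ for all $u$.
\item[(R2)] $c(x,u)$ is continuous in $u$, and so is $P_uh(x)$ for every
  measurable $h$ with $h/\omega$ bounded. For bounded $h$,
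  $\|P_uh-P_vh\|\le K|u-v|\,\|h\|$.
\end{enumerate}

A strategy is a measurable map $g\colon\X\to\U$. Let $V^g(x)$ be its expected
discounted cost from state $x$, and define its value-action function and its
advantage function by
\begin{align*}
  Q^g(x,u)&=c(x,u)+\beta P_uV^g(x),\\
  A^g(x,u)&=Q^g(x,u)-V^g(x).
\end{align*}
For fixed $g$, these functions are linear in $c$. The Bellman operators are
contractions in the norm $\|h/\omega\|$, so an optimal strategy exists and
value iteration converges. We denote the optimal functions by $V^*$ and
$Q^*$. A strategy $g$ is optimal if and only if $A^g\ge0$. Moreover, for any
constant $b\ge0$,
\begin{equation}\label{eq:residual}
  A^g\ge-b\quad\Longrightarrow\quad V^g-V^*\le b/(1-\beta).
\end{equation}

A function $h$ on $\X$ is \emph{increasing} if $x\preceq y$ implies
$h(x)\le h(y)$. A set is \emph{upper} if its indicator is increasing, and
\emph{lower} if its complement is upper. A function $f$ on $\X\times\U$ is
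\emph{submodular} if, for all $x\preceq y$ and $u\le v$,
\[
  f(y,v)-f(x,v)\le f(y,u)-f(x,u).
\]

To define local optimality, we single out the state-action pairs at which an
increasing strategy is about to switch.

\begin{definition}[Frontier]
A set $F\subset\X\times\U$ is a \emph{frontier} of an increasing strategy $g$
if the following hold for every $(x,u)$:
\begin{itemize}
\item if $u>g(x)$, there is $y\succeq x$ with $g(y)<u$ and $(y,u)\in F$;
\item if $u<g(x)$, there is $y\preceq x$ with $g(y)>u$ and $(y,u)\in F$.
\end{itemize}
For $\varepsilon\ge0$, $g$ is \emph{$\varepsilon$-locally optimal} if
\[
  A^g(y,u)\ge-\varepsilon|u-g(y)|
\]
for all $(y,u)$ in some frontier. It is \emph{locally optimal} if this is so
for every $\varepsilon>0$.
\end{definition}

When $\X$ is a partially ordered set, call $(y,u)$ a \emph{corner} of $g$ if
$y$ is maximal in $\{g<u\}$ or minimal in $\{g>u\}$. The corners are exactly
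the changes of $g$ at a single state that keep it increasing. If $\X$ is
finite, they form a frontier. For a strategy on an interval with distinct
interior thresholds, any neighborhood of the thresholds carries a frontier.

\begin{definition}[Indexability]
Let $\U=\{0,1\}$. For $\lambda\in\reals$, let $V^*_\lambda$ and $Q^*_\lambda$
correspond to the cost $c(x,u)+\lambda u$, and set
\[
  \Delta_\lambda(x)=Q^*_\lambda(x,1)-Q^*_\lambda(x,0).
\]
The \emph{passive set} is $\Pi(\lambda)=\{x:\Delta_\lambda(x)\ge0\}$. The MDP
is \emph{indexable} if there is a function $\lambda^*\colon\X\to\reals$, the
Whittle index, such that $\Pi(\lambda)=\{x:\lambda^*(x)\le\lambda\}$ for all
$\lambda$.
\end{definition}

\subsection{Main results}

Consider the following conditions:
\begin{enumerate}
\item[(C1)] Any two states have a common upper bound and a common lower
  bound.
\item[(C2)] $c(x,u)$ is increasing in $x$ and submodular.
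\item[(C3)] For every measurable upper set $S$, $P(S|x,u)$ is increasing in
  $x$ and submodular.
\end{enumerate}
Every total order and every lattice satisfies (C1), and (C2)--(C3) are the
classical conditions. If $\X\subset\reals$ is symmetric and $x\preceq y$
means $|x|\le|y|$, then ``increasing'' means ``even and quasi-convex'', and
the hypotheses of~\cite[Theorem~1]{CM} imply (C1)--(C3).

\begin{theorem}\label{thm:local}
Suppose \textup{(C1)--(C3)} hold. Let $g$ be an increasing strategy such
that, for some $M<\infty$,
\begin{equation}\label{eq:finite}
  A^g(x,u)\ge-M|u-g(x)|\quad\text{for all }(x,u).
\end{equation}
If $g$ is $\varepsilon$-locally optimal, then
\begin{equation}\label{eq:bound}
  A^g\ge-\frac{\varepsilon D}{1-\beta}
  \quad\text{and}\quad
  V^g-V^*\le\frac{\varepsilon D}{(1-\beta)^2}
\end{equation}
everywhere. In particular, $g$ is optimal if and only if it is locally
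optimal.
\end{theorem}

Condition~\eqref{eq:finite} is automatic when $\U$ is finite and $c$ is
bounded, and the value of $M$ does not enter the conclusion. The constants
in~\eqref{eq:bound} cannot be lowered for any $\beta$ (see
Sec.~\ref{sec:comments}).

\begin{theorem}\label{thm:index}
Suppose \textup{(C1)--(C3)} hold and $\U=\{0,1\}$. Then, for all $x$ and all
$\lambda<\lambda'$,
\begin{equation}\label{eq:slope}
  \Delta_{\lambda'}(x)-\Delta_\lambda(x)\ge(1-\beta)(\lambda'-\lambda).
\end{equation}
The MDP is indexable, and its Whittle index is increasing.
\end{theorem}

In many queueing models (C3) fails, and the structure of the optimal strategy
is derived from convexity instead. The next result applies however the
structure was obtained, but it needs a total order.

\begin{theorem}\label{thm:total}
The following hold without \textup{(C2)} and \textup{(C3)}.
\begin{enumerate}
\item[\textup{(a)}] Let $\U=\{0,1\}$. Suppose any two states are comparable
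  and the sets $\{y:y\succeq x\}$ are measurable. Then the MDP is indexable
  with an increasing index if and only if $\Pi(\lambda)$ is a lower set for
  every $\lambda\in\reals$.
\item[\textup{(b)}] Let $\U=\{0,\dots,m\}$, and let $\X$ be $\{0,\dots,n\}$
  or $\{0,1,2,\dots\}$ with the usual order. Suppose that, for every
  $\ell\colon\U\to\reals$, the optimal value-action function for the cost
  $c(x,u)+\ell(u)$ is strictly submodular. Let $g$ be an increasing strategy,
  which takes the value $m$ if $\X$ is infinite. If $A^g\ge0$ at the corners
  of $g$, then $g$ is optimal.
\end{enumerate}
\end{theorem}

The proofs of Theorems~\ref{thm:local} and~\ref{thm:index} proceed as
follows. Given any increasing $g$, we construct in Sec.~\ref{sec:cost} a cost
$c^\circ$ that satisfies (C2) and makes $g$ optimal with a margin. Then $g$
is optimal for $c+tc^\circ$ when $t$ is large. As long as $g$ remains
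optimal, its value-action function is submodular. So, as $t$ decreases,
optimality can first be lost only on a frontier. The same construction gives
the bound behind~\eqref{eq:slope}. These steps are carried out in
Sec.~\ref{sec:proofs}. Theorem~\ref{thm:total} is proved in
Sec.~\ref{sec:total}.

\section{Costs for which a given increasing strategy is optimal}
\label{sec:cost}

In this section and the next, we assume (C1)--(C3). We first recall the
classical result~\cite{Serfozo,Topkis}.

\begin{lemma}\label{lem:classical}
If $h$ is measurable and increasing and $h/\omega$ is bounded, then $P_uh(x)$
is increasing in $x$ and submodular. Consequently, $V^*$ is increasing and
$Q^*$ is submodular.
\end{lemma}
\begin{proof}
A bounded increasing $h$ is a constant plus an integral of indicators of
upper sets, so (C3) applies. The general case follows by truncation. By (C2),
value iteration started from zero produces increasing functions. Hence $V^*$
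is increasing, and $Q^*$ is a sum of two submodular functions.
\end{proof}

\subsection{Centered transition operators}

For an increasing strategy $g$, the map $h\mapsto P_{g(x)}h(x)$ need not
preserve monotonicity, because it can jump down where the action changes. We
remove this defect by subtracting a constant that depends on the action.

\begin{definition}
Let $\I$ be the set of bounded, measurable, increasing functions $h$ with
$\sup h=0$. For $h\in\I$ and $u\in\U$, define
\[
  R_uh(x)=P_uh(x)-\sup_yP_uh(y).
\]
\end{definition}

\begin{lemma}\label{lem:R}
The set $\I$ is a convex cone. Each $R_u$ maps $\I$ into itself, is additive
and positively homogeneous, and satisfies $\|R_uh\|\le\|h\|$. For $u\le v$,
$h\in\I$ and $x\in\X$,
\begin{equation}\label{eq:R}
  0\le R_vh(x)-R_uh(x)\le\inf R_vh-\inf R_uh .
\end{equation}
\end{lemma}
\begin{proof}
Since any two states have a common upper bound,
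$\sup(h_1+h_2)=\sup h_1+\sup h_2$ for bounded increasing functions. Together
with Lemma~\ref{lem:classical} and $-\|h\|\le P_uh\le0$, this gives the
claims preceding~\eqref{eq:R}. Again by (C1),
\begin{align*}
  -R_uh(x)&=\sup_{y\succeq x}\,[P_uh(y)-P_uh(x)],\\
  R_uh(x)-\inf R_uh&=\sup_{y\preceq x}\,[P_uh(x)-P_uh(y)].
\end{align*}
By submodularity, both right-hand sides are decreasing in $u$. These are the
two inequalities in~\eqref{eq:R}.
\end{proof}

\subsection{Construction of the cost}

Fix an increasing strategy $g$, and define $Th(x)=R_{g(x)}h(x)$ for $h\in\I$.
By Lemma~\ref{lem:R}, $R_uh(x)$ is increasing in both $x$ and $u$, so $Th$ is
increasing. It is measurable because $R_uh(x)$ is continuous in $u$. Since
$R_{\min\U}h\le Th\le0$, we have $\sup Th=0$. Thus $T$ maps $\I$ into $\I$.
It is additive, positively homogeneous and continuous in the supremum norm,
and $\|Th\|\le\|h\|$.

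Let $h_0=g-\sup g$, which belongs to $\I$, and put
\begin{equation}\label{eq:H}
  H=\sum_{t\ge0}\beta^tT^th_0 .
\end{equation}
Then $H\in\I$ and $H=h_0+\beta TH$. Moreover $\|H\|\le D/(1-\beta)$, so
\begin{equation}\label{eq:L}
  L\coloneqq D+\beta\|H\|\le\frac{D}{1-\beta}.
\end{equation}

\begin{proposition}\label{prop:price}
For the state-independent cost
\[
  \ell(u)=u-\sup g-\beta\sup_yP_uH(y),
\]
the value function of $g$ is $H$, and its value-action function is
\begin{equation}\label{eq:Qell}
  u-\sup g+\beta R_uH(x).
\end{equation}
\end{proposition}
\begin{proof}
The function $\ell(u)+\beta P_uH(x)$ equals~\eqref{eq:Qell}. At $u=g(x)$ it
equals $h_0(x)+\beta TH(x)=H(x)$. So $H$ is the bounded solution of the
policy evaluation equation.
\end{proof}

Under the cost $\ell$, it never pays to deviate upward from $g$. We now add a
penalty for deviating downward.

\begin{proposition}\label{prop:cost}
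There is a bounded cost $c^\circ$, continuous in $u$ and satisfying
\textup{(C2)}, under which the advantage function $B$ of $g$ satisfies
\begin{equation}\label{eq:B}
  |u-g(x)|\le B(x,u)\le\min\{L,\ C|u-g(x)|\}
\end{equation}
for all $(x,u)$ and some finite $C\ge1$.
\end{proposition}
\begin{proof}
Let $r(u)=\inf R_uH$ and $\phi(u)=2u+\beta r(u)$. By~\eqref{eq:R}, $r$ and
$\phi$ are increasing. Define
\[
  c^\circ(x,u)=\ell(u)+[\phi(g(x))-\phi(u)]^+ .
\]
The function $[a-b]^+$ is increasing in $a$ and submodular in $(a,b)$, so
$c^\circ$ satisfies (C2). The penalty vanishes at $u=g(x)$, so the value
function of $g$ is still $H$.

Write $v=g(x)$. By Proposition~\ref{prop:price}, if $u\ge v$, then
\[
  B(x,u)=(u-v)+\beta[R_uH(x)-R_vH(x)].
\]
If $u<v$, then
\begin{multline*}
  B(x,u)=(v-u)\\
  +\beta\big[r(v)-r(u)-R_vH(x)+R_uH(x)\big].
\end{multline*}
By Lemma~\ref{lem:R}, both brackets lie in $[0,\|H\|]$. Hence
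$|u-v|\le B(x,u)\le L$. By (R2), $\ell(u)$, $R_uH(x)$ and $r(u)$ are
Lipschitz in $u$, uniformly in $x$. This gives the continuity of $c^\circ$
and the constant $C$.
\end{proof}

\section{Global optimality and indexability}\label{sec:proofs}

\subsection{From local to global optimality}

The next lemma is a static statement. It is a version of the familiar
argument by which local incentive constraints imply global ones under single
crossing (see, e.g.,~\cite{Carroll}).

\begin{lemma}\label{lem:propagate}
Let $Q$ be submodular and continuous in $u$, let $g$ be increasing, and let
$\eta\ge0$. If
\[
  Q(x,u)-Q(x,g(x))\ge\eta|u-g(x)|
\]
on a frontier of $g$, then the same inequality holds on $\X\times\U$.
\end{lemma}
\begin{proof}
Fix $x$. Let $u$ be the smallest minimizer of $Q(x,v)-\eta v$ over
$\{v\in\U:v\ge g(x)\}$. Suppose $u>g(x)$. The frontier contains a pair
$(y,u)$ with $y\succeq x$ and $g(x)\le g(y)<u$. By submodularity,
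\begin{align*}
  Q(x,u)-Q(x,g(y))&\ge Q(y,u)-Q(y,g(y))\\
  &\ge\eta(u-g(y)).
\end{align*}
Thus $g(y)$ is a smaller minimizer, a contradiction. So $u=g(x)$, which
proves the inequality for all actions above $g(x)$. For the actions below
$g(x)$, apply the same argument to the largest minimizer of $Q(x,v)+\eta v$
over $\{v\in\U:v\le g(x)\}$.
\end{proof}

We cannot apply Lemma~\ref{lem:propagate} to $Q^g$ directly, because $Q^g$
need not be submodular. We apply it to a perturbed problem in which $g$ is
optimal.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $c^\circ$, $B$ and $C$ from Proposition~\ref{prop:cost}. For $t\ge0$,
the cost $c+tc^\circ$ satisfies (R1), (R2) and (C2). Under this cost, the
advantage function of $g$ is $A_t=A^g+tB$. The set of $t\ge0$ for which
$A_t\ge0$ everywhere is closed, and it is nonempty by~\eqref{eq:finite}
and~\eqref{eq:B}. Let $s$ be its least element.

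Suppose $s>\varepsilon$. Since $A_s\ge0$, the strategy $g$ is optimal for
$c+sc^\circ$. By Lemma~\ref{lem:classical}, its value-action function for
that cost is submodular. By $\varepsilon$-local optimality and~\eqref{eq:B},
\[
  A_s(x,u)\ge(s-\varepsilon)|u-g(x)|
\]
on a frontier. By Lemma~\ref{lem:propagate}, this holds everywhere. Since
$B(x,u)\le C|u-g(x)|$, we get $A_t\ge0$ for $t=s-(s-\varepsilon)/C$. This
number lies in $[0,s)$, which contradicts the choice of $s$.

Hence $s\le\varepsilon$, and
\begin{equation}\label{eq:AL}
  A^g\ge-sB\ge-\varepsilon L .
\end{equation}
Now~\eqref{eq:bound} follows from~\eqref{eq:L} and~\eqref{eq:residual}.
Letting $\varepsilon\downarrow0$ shows that a locally optimal $g$ is optimal.
The converse holds because $\X\times\U$ is a frontier.
\end{proof}

\subsection{Indexability}

Let $\U=\{0,1\}$. Let $N^g$ be the value function of $g$ for the cost $u$,
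that is, the expected discounted number of activations. Define
\[
  w^g(x)=1+\beta P_1N^g(x)-\beta P_0N^g(x).
\]
This is the \emph{marginal work} of Ni\~no-Mora, whose verification theorems
take its positivity as a hypothesis~\cite{NM01,NM20}. Here positivity is a
consequence of the conditions on the model.

\begin{proposition}\label{prop:work}
For every increasing strategy $g$ and every state $x$, we have
$w^g(x)\ge1/L\ge1-\beta$.
\end{proposition}
\begin{proof}
The cost in Proposition~\ref{prop:price} is $\ell(0)+\sigma u$, where
\[
  \sigma=1+\beta(\sup P_0H-\sup P_1H)\le1+\beta\|H\|=L .
\]
By linearity in the cost, the difference between the values
of~\eqref{eq:Qell} at $u=1$ and $u=0$ is $\sigma w^g(x)$. Thus,
by~\eqref{eq:R},
\[
  \sigma w^g(x)=1+\beta[R_1H(x)-R_0H(x)]\ge1 .
\]
So $\sigma\ne0$, and it remains to exclude $\sigma<0$. In that case $w^g<0$
everywhere, that is, $1+\beta P_1N^g<\beta P_0N^g$. At each state $N^g$
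equals one of these two quantities, so $N^g\ge1+\beta P_1N^g$. Taking infima
gives $\inf N^g\ge1/(1-\beta)$. Then $N^g$ is the constant $1/(1-\beta)$ and
$w^g\equiv1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
For every real $s$, the cost $c(x,u)+su$ satisfies (C2). By
Lemma~\ref{lem:classical}, $\Delta_s$ is decreasing in the state. Hence
$g_s=\IND\{\Delta_s<0\}$ is an increasing optimal strategy at price $s$.

The function $s\mapsto V^*_s(x)=\min_g[V^g(x)+sN^g(x)]$ is concave and has
Lipschitz constant $1/(1-\beta)$. The number $N^{g_s}(x)$ is a supergradient
at $s$. Therefore
\[
  V^*_{\lambda'}(x)-V^*_\lambda(x)=\int_\lambda^{\lambda'}N^{g_s}(x)\,ds .
\]
Since $\Delta_s(x)$ is continuous in $s$ and measurable in $x$, both $g_s(x)$
and $N^{g_s}(x)$ are jointly measurable. Fubini's theorem gives
\begin{equation}\label{eq:integral}
  \Delta_{\lambda'}(x)-\Delta_\lambda(x)
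  =\int_\lambda^{\lambda'}w^{g_s}(x)\,ds ,
\end{equation}
and Proposition~\ref{prop:work} yields~\eqref{eq:slope}.

It follows that $\lambda\mapsto\Delta_\lambda(x)$ has a unique zero
$\lambda^*(x)$, and that $x\in\Pi(\lambda)$ exactly when
$\lambda\ge\lambda^*(x)$. The function $\lambda^*$ is increasing because each
$\Delta_\lambda$ is decreasing in the state.
\end{proof}

\section{Totally ordered state spaces}\label{sec:total}

In this section we do not assume (C2) or (C3). Let $K'=K/(1-\beta\gamma)$, so
that $|V^g|\le K'\omega$ for every strategy $g$.

\subsection{Threshold structure implies indexability}

\begin{proof}[Proof of Theorem~\ref{thm:total}(a)]
If $\lambda^*$ is an increasing index, the sets $\{\lambda^*\le\lambda\}$ are
lower sets. For the converse, fix $x$ and define the closed sets
\begin{align*}
  \Lambda_0&=\{\lambda:\Delta_\lambda(y)\ge0\text{ for all }y\preceq x\},\\
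  \Lambda_1&=\{\lambda:\Delta_\lambda(y)\le0\text{ for all }y\succeq x\}.
\end{align*}
Since $\Pi(\lambda)$ is a lower set, $\lambda\in\Lambda_0$ if and only if
$x\in\Pi(\lambda)$, and every other $\lambda$ lies in $\Lambda_1$. Thus
$\Lambda_0\cup\Lambda_1=\reals$.

We have $|V^*_\lambda-\min\{\lambda,0\}/(1-\beta)|\le K'\omega$, so
$\Delta_\lambda(x)-\lambda$ is a bounded function of $\lambda$. Hence
$\Lambda_0$ is bounded below and $\Lambda_1$ is bounded above. As $\reals$ is
connected, $\Lambda_0\cap\Lambda_1$ is nonempty and compact.

Let $\lambda<\lambda'$ be two points of $\Lambda_0\cap\Lambda_1$. The
strategy $g(y)=\IND\{y\succeq x\}$ is optimal at both prices. Its advantage
function is affine in the price, so $g$ is optimal at every
$s\in[\lambda,\lambda']$. Then each $\Delta_s(y)$ is affine in $s$ on this
interval, and so $[\lambda,\lambda']\subset\Lambda_0\cap\Lambda_1$.

Thus $\Lambda_0\cap\Lambda_1$ is an interval $[a,b]$. Each of the half-lines
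$(-\infty,a)$ and $(b,\infty)$ is connected and avoids this intersection, so
it meets only one of $\Lambda_0$ and $\Lambda_1$. The bounds above force
$\Lambda_0=[a,\infty)$. Set $\lambda^*(x)=a$. This is a Whittle index, and it
is increasing because $\Lambda_0$ shrinks as $x$ increases.
\end{proof}

\subsection{Optimality can be checked at the corners}

\begin{proof}[Proof of Theorem~\ref{thm:total}(b)]
If $\X$ is infinite, choose $n$ with $g(n)=m$. We first find $\ell$ such that
$g$ is optimal for $c+\ell$.

Let $\nu$ be the distribution of $g(x)$ when $x$ is uniform on
$\{0,\dots,n\}$. Let $O_\ell(x)$ be the set of optimal actions at $x$ for the
cost $c+\ell$. Let $Z(\ell)$ be the set of averages
$\frac1{n+1}\sum_{x=0}^n\pi_x$, where $\pi_x$ is a distribution on
$O_\ell(x)$. The correspondence $Z$ has nonempty convex values and a closed
graph. Fix $M>2K'\max_{x\le n}\omega(x)$. By Kakutani's fixed point theorem,
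there are $\ell$ and $z$ with
\[
  z\in Z(\ell),\qquad
  \ell\in\operatorname*{arg\,max}_{\ell'\in[0,M]^{m+1}}\ell'\cdot(z-\nu).
\]
Suppose $z\ne\nu$. Then $z(u)>\nu(u)$ and $z(v)<\nu(v)$ for some $u$ and $v$.
So $\ell(u)=M$, $\ell(v)=0$, and $u$ is optimal at some $x\le n$. Starting at
$x$ with $u$ costs at least $M-K'\omega(x)$, whereas using $v$ forever costs
at most $K'\omega(x)$. This contradicts the choice of $M$. Hence $z=\nu$.

Strict submodularity gives $\max O_\ell(x)\le\min O_\ell(x+1)$. So the
measures $\pi_x/(n+1)$ that add up to $\nu$ are its consecutive quantile
blocks, each of mass $1/(n+1)$. Since $g$ is increasing, $\pi_x$ is the point
mass at $g(x)$. If there are states $x>n$, action $m$ is optimal at them. So
$g$ is optimal for $c+\ell$.

Now let $A_t$ be the advantage function of $g$ for $c+t\ell$. It is affine in
$t$, with a slope that is bounded uniformly in $(x,u)$. At the corners,
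$A_0\ge0$ and $A_1\ge0$, so $A_t\ge0$ there for all $t\in[0,1]$. Let $s$ be
the least $t\in[0,1]$ for which $A_t\ge0$ everywhere. Let $Q$ be the
value-action function of $g$ for $c+s\ell$; it is strictly submodular.

Consider a pair with $u>g(x)$ that is not a corner. Let $y$ be the largest
state with $g(y)<u$, so that $x<y$. Then
\begin{align*}
  A_s(x,u)&\ge Q(x,u)-Q(x,g(y))\\
  &\ge Q(y-1,u)-Q(y-1,g(y))\\
  &>A_s(y,u)\ge0 .
\end{align*}
The expression on the second line depends only on $u$. The pairs with
$u<g(x)$ are treated symmetrically. Thus $A_s$ is bounded away from zero on
the pairs with $u\ne g(x)$ that are not corners. If $s>0$, we could therefore
decrease $s$ slightly and keep $A_s\ge0$. So $s=0$ and $g$ is optimal.
\end{proof}

As an illustration, consider a queue on $\{0,1,\dots\}$ that moves up with
probability $p$ and, if nonempty, down with probability $q(u)\le1-p$, where
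$q$ is strictly increasing. Let the cost be $h(x)+\ell(u)$, where $h$ is
strictly increasing, strictly convex and of polynomial growth. Condition (C3)
fails for this model, but the usual convexity argument applies. Put
$\delta(x)=V(x)-V([x-1]^+)$ and $\psi(z)=\max_u[\beta q(u)z-\ell(u)]$. For
$x\ge1$, a step of value iteration replaces $\delta(x)$ by
\begin{multline*}
  h(x)-h(x-1)+\beta p\,\delta(x+1)+\psi(\delta(x-1))\\
  +\beta(1-p)\delta(x)-\psi(\delta(x)).
\end{multline*}
Both $\psi(z)$ and $\beta(1-p)z-\psi(z)$ are increasing. So an increasing
$\delta$ with $\delta(0)=0$ is mapped to a strictly increasing one. Hence
$Q^*$ is strictly submodular for every $\ell$, and Theorem~\ref{thm:total}
applies.

\section{Remark on the average cost setup}

The factor $1/(1-\beta)$ in~\eqref{eq:L} can be replaced by a hitting time,
which allows us to let $\beta\uparrow1$. Let $\X$ and $\U$ be finite. By
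(C1), there is a state $z$ with $z\succeq x$ for all $x$. Let $\tau\ge0$ be
the first time at which the state is $z$. Let $\bar\tau$ be the maximum of
$\EXP[\tau]$ over all initial states and strategies. For the average cost
problem, define $A^g$ and $\Delta_\lambda$ using the relative value
functions.

\begin{corollary}
Suppose $\X$ and $\U$ are finite, \textup{(C1)--(C3)} hold, and
$\bar\tau<\infty$. Then the average cost of an increasing
$\varepsilon$-locally optimal strategy exceeds the minimum by at most
$\varepsilon D(1+\bar\tau)$. If $\U=\{0,1\}$, the average cost problem is
indexable, and~\eqref{eq:slope} holds with $1/(1+\bar\tau)$ in place of
$1-\beta$.
\end{corollary}
\begin{proof}
Every $h\in\I$ vanishes at $z$ and satisfies $P_{g(x)}h(x)\le Th(x)\le0$. By
induction, $|T^th_0(x)|\le D\,\PR^g_x(\tau>t)$. So~\eqref{eq:H} gives
$\|H\|\le D\bar\tau$, and $L\le D(1+\bar\tau)$ for every $\beta$. Use this
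bound in~\eqref{eq:AL}, and in Proposition~\ref{prop:work}
and~\eqref{eq:integral}.

Since $z$ is reached from every state under every strategy, the discounted
functions $A^g$ and $\Delta_\lambda$ converge to their average cost
counterparts as $\beta\uparrow1$~\cite[Ch.~8]{Puterman}. There are finitely
many pairs $(x,u)$, so both inequalities pass to the limit. Finally, if
$A^g\ge-b$, then the average cost of $g$ is within $b$ of the minimum.
\end{proof}

\section{Remarks about computation}

In this section, $\U=\{0,\dots,m\}$ and (C1)--(C3) hold.

\subsection{Gradient search over thresholds}

Let $\X=[0,a]$, which is the folded state space of~\cite{CM} for a model on
$[-a,a]$. Suppose $c(\cdot,u)$ is continuous and the kernel has a density
$p(y|x,u)$ that is continuous in $(x,y)$. Let the initial state have a
continuous density $\mu\ge\mu_0>0$. For thresholds
$0\le k_1\le\dots\le k_m\le a$, define
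\[
  g_k(x)=\#\{i:k_i\le x,\ k_i<a\},\quad J(k)=\int_0^a V^{g_k}\mu\,dx .
\]
Let $\Gamma(k)$ be the maximum of $-\nabla J(k)\cdot v$ over the directions
$v$ that are feasible at $k$ and satisfy $\max_i|v_i|\le1$. Thus
$\Gamma(k)=0$ exactly when $k$ is a stationary point of the constrained
problem.

\begin{corollary}\label{cor:gradient}
Under these assumptions, $J$ is differentiable and
\[
  \|V^{g_k}-V^*\|\le\frac{m\,\Gamma(k)}{\mu_0(1-\beta)^2}.
\]
In particular, every stationary point of $J$ gives an optimal strategy.
\end{corollary}
\begin{proof}
The discounted occupation density of $g_k$ satisfies
\[
  \rho_k(y)=\mu(y)+\beta\int_0^ap(y|x,g_k(x))\rho_k(x)\,dx .
\]
So $\rho_k$ is continuous, at least $\mu_0$, and bounded uniformly in $k$.
The strategies $g_k$ and $g_{k'}$ differ on a set of measure at most
$\sum_i|k_i-k_i'|$. The same equation then shows that $\rho_{k'}\to\rho_k$ as
$k'\to k$, first in $L^1$ and hence uniformly.

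Let $\delta_i=Q^{g_k}(\cdot,i)-Q^{g_k}(\cdot,i-1)$, a continuous function.
The performance difference identity gives
\begin{align*}
  J(k')-J(k)&=\int_0^a\rho_{k'}(x)A^{g_k}(x,g_{k'}(x))\,dx\\
  &=-\sum_{i=1}^m\int_{k_i}^{k_i'}\rho_{k'}(x)\delta_i(x)\,dx .
\end{align*}
Hence $J$ is differentiable, with
$\partial J/\partial k_i=-\rho_k(k_i)\delta_i(k_i)$.

Let $u>g_k(x)$, and let $j$ be the least index with $k_j=k_u$. Lowering
$k_j,\dots,k_u$ together is feasible, so
$\sum_{i=j}^u\delta_i(k_u)\ge-\Gamma(k)/\mu_0$. This sum is the limit of
$A^{g_k}(y,u)$ as $y\uparrow k_u$, and it equals $A^{g_k}(a,u)$ if $k_u=a$.

Let $u<g_k(x)$, put $y=k_{u+1}$, and let $j$ be the largest index with
$k_j=y$. Raising $k_{u+1},\dots,k_j$ together is feasible, so
$A^{g_k}(y,u)=-\sum_{i=u+1}^j\delta_i(y)\ge-\Gamma(k)/\mu_0$.

Therefore $g_k$ is $\varepsilon$-locally optimal for every
$\varepsilon>\Gamma(k)/\mu_0$, and Theorem~\ref{thm:local} applies with
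$D=m$.
\end{proof}

In this setting, any gradient or stochastic approximation scheme that
converges to a stationary point of $J$ therefore solves the MDP.

\subsection{Monotone policy iteration}

Let $\X$ be a partially ordered set with $n$ elements. Start from any
increasing strategy $g$ and repeat the following steps.
\begin{enumerate}
\item Compute $A^g$ at the corners of $g$. Stop if all these values are
  nonnegative.
\item Otherwise, pick a corner $(y,u)$ at which $A^g$ is smallest, and set
  $g(y)=u$.
\end{enumerate}

\begin{corollary}
All iterates are increasing strategies. The procedure stops at an optimal
strategy after at most $nm\kappa$ changes, where
\[
  \kappa=1+\Big\lfloor\frac{nm}{(1-\beta)^2}\ln\frac n{1-\beta}\Big\rfloor .
\]
\end{corollary}
\begin{proof}
A change at a corner preserves monotonicity, and Theorem~\ref{thm:local}
gives optimality at termination. Let $S(g)=\sum_x[V^g(x)-V^*(x)]$, and let
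$-\varepsilon$ be the advantage at the selected corner. By
Theorem~\ref{thm:local}, $S(g)\le nm\varepsilon/(1-\beta)^2$. The change
lowers $V^g(y)$ by at least $\varepsilon$ and raises no other value. So it
multiplies $S$ by at most $1-(1-\beta)^2/(nm)$.

We conclude with the elimination argument of Ye~\cite{Ye}. Let $b>0$ be the
maximum of $Q^*(x,g(x))-V^*(x)$, attained at $x_0$. Then
$S(g)\le nb/(1-\beta)$, while every strategy that uses the action $g(x_0)$ at
$x_0$ has $S\ge b$. After $\kappa$ further changes $S<b$, so this pair is
never used again. There are at most $nm$ suboptimal pairs.
\end{proof}

\section{An example: power allocation in remote estimation of a vector
source}

We consider a vector version of the model of~\cite[Sec.~VI]{CM}, in which the
estimator is fixed and the state is the prediction error $E_t\in\reals^n$. A
sensor picks a power level $u\in\{0,\dots,m\}$ at cost $\ell(u)$. Its packet
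arrives with probability $q(u)$. The next error is $W_t$ if the packet
arrives and $\Phi E_t+W_t$ otherwise, where $\{W_t\}$ is i.i.d.\ noise. The
per-step cost is $\ell(u)+(1-q(u))d(e)$. We assume the following.
\begin{enumerate}
\item[(M1)] $q$ is increasing.
\item[(M2)] $\Phi=\operatorname{diag}(a_1,\dots,a_n)$, with
  $\beta a_i^2<1$ for all $i$.
\item[(M3)] The components of $W_t$ are independent. Each has an even
  unimodal density and finite variance.
\item[(M4)] $d$ is a continuous, nonnegative, increasing function of
  $(|e_1|,\dots,|e_n|)$ with at most quadratic growth.
\end{enumerate}
Write $e\preceq e'$ if $|e_i|\le|e_i'|$ for all $i$. For a strategy $g$, the
benefit of a successful transmission is
\[
  G^g(e)=d(e)+\beta\EXP V^g(\Phi e+W_t)-\beta\EXP V^g(W_t).
\]

\begin{theorem}\label{thm:re}
Suppose \textup{(M1)--(M4)} hold.
\begin{enumerate}
\item[\textup{(a)}] Let $\Omega_1,\dots,\Omega_m$ be nonempty, bounded, open
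  lower sets with $\overline{\Omega}_i\subset\Omega_{i+1}$. The strategy
  $g(e)=\#\{i:e\notin\Omega_i\}$ is optimal if and only if, for every $i$ and
  every $e\in\partial\Omega_i$,
  \begin{equation}\label{eq:free}
    [q(i)-q(i-1)]\,G^g(e)=\ell(i)-\ell(i-1).
  \end{equation}
\item[\textup{(b)}] If $m=1$, the model is indexable, and its Whittle index
  is an increasing function of $(|e_1|,\dots,|e_n|)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(R1) holds with $\omega(e)=1+\eta\sum_ie_i^2$ for small $\eta>0$. Conditions
(R2), (C1) and (C2) are immediate. By (M3), the variables
$|a_ie_i+W_{t,i}|$ are independent, and each is stochastically increasing in
$|e_i|$, as in~\cite[Claim~1]{CM}. So $\PR(\Phi e+W_t\in S)$ is increasing in
$e$ for every measurable upper set $S$. Since
\[
  P(S|e,u)=q(u)\PR(W_t\in S)+(1-q(u))\PR(\Phi e+W_t\in S),
\]
(M1) gives (C3). Part~(b) now follows from Theorem~\ref{thm:index}.

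For part~(a), note that
\[
  A^g(e,u)=\ell(u)-\ell(g(e))-[q(u)-q(g(e))]\,G^g(e).
\]
The function $G^g$ is continuous, because $V^g$ grows at most quadratically
and the noise has a density with finite second moment. Both levels $i-1$ and
$i$ are used arbitrarily close to each point of $\partial\Omega_i$. So
$A^g\ge0$ implies~\eqref{eq:free}.

Conversely, assume~\eqref{eq:free}. The function $G^g$ is bounded on
$\Omega_m$ and bounded below everywhere, so~\eqref{eq:finite} holds. If
$u>g(e)$, then $e\in\Omega_u$. Move outward from $e$ along a ray from the
origin. Just before the ray leaves $\Omega_u$, we meet points $y\succeq e$
with $g(y)=u-1$ and $A^g(y,u)$ arbitrarily close to zero. If $u<g(e)$, the
segment from $0$ to $e$ meets $\partial\Omega_{u+1}$ at a point $y\preceq e$
with $g(y)=u+1$ and $A^g(y,u)=0$. Hence $g$ is locally optimal, and
Theorem~\ref{thm:local} shows that it is optimal.
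\end{proof}

For $n=1$, \eqref{eq:free} is a system of $m$ equations in $m$ thresholds.
Every solution with $0<k_1<\dots<k_m$ is optimal.

\subsection{Some comments on the conditions}\label{sec:comments}

\emph{The constants in Theorem~\ref{thm:local} are sharp.} Let
$\X=\{0,\dots,n\}$ and $\U=\{0,1\}$. Action $0$ costs $1$ and moves $x$ to
$\min\{x+1,n\}$. Action $1$ is free and moves $x$ to $0$. Then (C1)--(C3)
hold and $V^*=0$. For $g=\IND\{x=n\}$, the function $V^g$ is decreasing, and
\[
  v\coloneqq V^g(0)=\frac{1-\beta^n}{(1-\beta)(1-\beta^{n+1})}.
\]
At the two corners, $A^g(n,0)=\varepsilon$ and $A^g(n-1,1)=-\varepsilon$,
where $\varepsilon=1-\beta(1-\beta)v$. Also $A^g(0,1)=-(1-\beta)v$. As
$n\to\infty$, we have $v\to1/(1-\beta)$ and $\varepsilon\to1-\beta$. So both
bounds in~\eqref{eq:bound} are attained in the limit.

\emph{Policy improvement does not preserve monotonicity.} Let
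$\X=\{0,\dots,4\}$. Action $0$ sends the states $0,1,2,3,4$ to $0,3,4,4,4$
and costs $\beta^{-1}\IND\{x\ge3\}$. Action $1$ sends every state to $0$ and
costs $1$. Then (C1)--(C3) hold. For $g=\IND\{x=4\}$, we find
$Q^g(\cdot,1)=1$, $Q^g(1,0)=1+\beta^2$ and $Q^g(2,0)=\beta$. The improved
strategy uses action $1$ at state $1$ and action $0$ at state $2$.

\emph{Some condition on the order is needed.} If no two distinct states are
comparable, every MDP satisfies (C2) and (C3), and there are finite MDPs that
are not indexable~\cite{Whittle}. So (C1) cannot be dropped from
Theorem~\ref{thm:index}. Now add to such an MDP a greatest and a least state,
both absorbing, with costs $-Mu$ and $Mu$ respectively. For large $M$, every
passive set is a lower set, and the MDP is still not indexable. So the total
order in Theorem~\ref{thm:total}(a) cannot be replaced by (C1).

\emph{With three actions, the optimal action may increase with the price.}
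Let $\X=\{0,1\}$, $\U=\{0,1,2\}$ and $\beta=3/4$. Action $1$ leads to state
$0$, and the other two actions lead to state $1$. Let
\[
  c(x,u)=\IND\{u=1\}+100\,x(2-u)+\lambda u .
\]
Then (C1)--(C3) hold. We have $Q^*(0,\cdot)=(6,\,6.5,\,8)$ for $\lambda=1$,
and $Q^*(0,\cdot)=(24,\,20,\,32)$ for $\lambda=4$. So the direct analogue of
Theorem~\ref{thm:index} for more than two actions is false.

\section{Conclusion}

We studied MDPs with monotone and submodular costs and transitions, on state
spaces where any two states have a common upper and a common lower bound.
Under the stated regularity assumptions, the optimality of an increasing
strategy needs to be checked only next to its switching surfaces, and
two-action models are indexable. For totally ordered states, indexability
already follows when the passive set is of threshold type at every price.

Many multidimensional queueing models have optimal switching curves but do
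not satisfy (C3). Our results do not cover them. The proof of
Theorem~\ref{thm:local} suggests what would be needed there: a cost, within
the structural class of the model, that makes a prescribed switching curve
strictly optimal.

\end{document}
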